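\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tW}{\widetilde{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Short Convergence Proof for DecentLaM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DecentLaM is a decentralized momentum method designed so that momentum does not enlarge the bias caused by inconsistent data. Its convergence theorem, due to Yuan et al., was proved through a change of variables, an auxiliary sequence, and a Lyapunov function that involves the whole trajectory.

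We prove the theorem from two elementary one-step inequalities for the iterates themselves. The main observation is that momentum cancels exactly when smoothness is applied at the current point both toward the next iterate and toward the previous one. The non-convex bound holds under weaker hypotheses and with smaller constants than the original. The same two inequalities give the strongly-convex theorem, now for the last iterate. In a separate extension, we show that the non-convex inconsistency bias is free of the momentum coefficient for every $\beta\in[0,1)$.
\end{abstract}

\section{Introduction}

Decentralized training replaces the global average in parallel SGD by averages over neighborhoods. This lowers the cost of communication, but it introduces an \emph{inconsistency bias} when the nodes hold different data. Yuan et al.~\cite{decentlam} observed that the usual way of adding momentum magnifies this bias, and they introduced DecentLaM to avoid the effect. Their main theorem gives its convergence rate on smooth non-convex problems. A companion theorem treats strongly-convex problems.

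The algorithm takes one line to write down, but the non-convex proof takes seven lemmas and the strongly-convex proof takes two more. The analysis also needs a positive-definite weight matrix and a small momentum coefficient, although the experiments in \cite{decentlam} impose neither. Two questions follow:
\begin{itemize}
\item How much of this machinery do the theorems need?
\item Do the two restrictions come from the algorithm or from the analysis?
\end{itemize}
Our answers are as follows.
\begin{itemize}
\item We prove the non-convex theorem from two short lemmas (Theorem~\ref{thm:nc}). The proof covers every learning rate and momentum coefficient allowed in \cite{decentlam}. It does not need positive-definiteness or a common starting point.
\item We deduce the strongly-convex theorem with no further lemma, in a stronger last-iterate form (Theorem~\ref{thm:sc}).
\item By replacing one of the two lemmas, we remove the restriction on momentum in the non-convex scenario (Theorem~\ref{thm:large}). The first two results do not depend on this extension.
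\end{itemize}

Sec.~\ref{sec:related} discusses earlier work, Sec.~\ref{sec:alg} recalls the algorithm, and Sec.~\ref{sec:conv} states the results. The complete proof of the main theorem is in Appendices~\ref{app:pre}--\ref{app:nc}.

\section{Related Works}\label{sec:related}

\noindent\textbf{Decentralized SGD.}
It is standard to combine a descent inequality for the network average with a recursion for the consensus error \cite{lian,koloskova}. We keep this division. In the strongly-convex scenario we measure data inconsistency at the optimum, as in \cite{koloskova,decentlam}.

\medskip\noindent\textbf{Momentum SGD.}
Many analyses of the heavy-ball method \cite{polyak} pass to the auxiliary point $(x^{(k)}-\beta x^{(k-1)})/(1-\beta)$, which moves like SGD \cite{ghadimi,yu,liu}. They must then transfer estimates between this point and the true iterate. Our descent lemma avoids the transfer, and it has several precedents. Comparing $f(x^{(k-1)})$ with the tangent plane at $x^{(k)}$ is a step in the convex analysis of \cite{ghadimi}. Lyapunov functions made of function values and a squared step appear in \cite{sun,defazio}. Our difference of consecutive function values plays the part of the gradient--velocity cross term in \cite{gadat}.

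\medskip\noindent\textbf{Decentralized momentum methods.}
The closest work is \cite{decentlam}, and we know of no other proof of its theorems. Related analyses concern other algorithms: quasi-global momentum \cite{lin}, momentum tracking \cite{huang}, exact diffusion with momentum \cite{hu}, and decentralized primal averaging \cite{dpa}. The recent analyses \cite{huang,hu,dpa} still use an auxiliary sequence, and \cite{lin,dpa} limit the momentum in terms of the spectral gap. Our extension to large momentum is a small-gain argument, a technique used for decentralized optimization in \cite{nedic}. It exploits the slow variation of the local gradients along the averaged trajectory, as the analyses of bias-correction methods do \cite{alghunaim,hu}.

\section{The DecentLaM Algorithm}\label{sec:alg}

\noindent\textbf{Problem.}
A network of $n$ nodes minimizes
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_{\xi_i\sim D_i}F(x;\xi_i),\qquad x\in\RR^d,
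\]
where $f^\star=\inf f$ is finite. Node $i$ holds a model $x_i$ and can sample $\nabla F(x_i;\xi_i)$.

\medskip\noindent\textbf{Notation.}
The $n\times d$ matrices $\vx$, $\nabla f(\vx)$ and $\nabla F(\vx;\xi)$ have rows $x_i$, $\nabla f_i(x_i)$ and $\nabla F(x_i;\xi_i)$. Every row of $\bar\vx$ equals $\bar x=\frac1n\sum_i x_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

\medskip\noindent\textbf{DecentLaM.}
Fix a weight matrix $W$, a learning rate $\gamma>0$ and a momentum coefficient $\beta\in[0,1)$. From a deterministic $\vx^{(0)}$ and $\vm^{(0)}=0$, the algorithm computes
\[
\vm^{(k+1)}=\beta\vm^{(k)}+W\nabla F(\vx^{(k)};\xi^{(k)})+\tfrac1\gamma(I-W)\vx^{(k)},
\qquad \vx^{(k+1)}=\vx^{(k)}-\gamma\vm^{(k+1)}.
\]
Set $\vx^{(-1)}=\vx^{(0)}$. Then $-\gamma\vm^{(k)}=\vx^{(k)}-\vx^{(k-1)}$ for all $k\ge0$, and so
\begin{equation}\label{eq:alg}
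\vx^{(k+1)}=W\big(\vx^{(k)}-\gamma\nabla F(\vx^{(k)};\xi^{(k)})\big)+\beta\big(\vx^{(k)}-\vx^{(k-1)}\big).
\end{equation}

\noindent\textbf{Assumptions.}
We use the assumptions of \cite{decentlam}, with the same numbering.

\smallskip\noindent\textbf{A.1} Every $\nabla f_i$ is $L$-Lipschitz.

\smallskip\noindent\textbf{A.2} The samples $\xi_i^{(k)}$ are independent across nodes and iterations. For all $i$ and $x$, we have $\EE\nabla F(x;\xi_i)=\nabla f_i(x)$ and $\EE\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

\smallskip\noindent\textbf{A.3} $W$ is symmetric and $W\one=\one$. Its entries are positive on the diagonal and on the edges of a connected graph, and zero elsewhere.

\smallskip\noindent
By the Perron--Frobenius theorem, A.3 gives $\rho:=\|W-\frac1n\one\one^T\|_2<1$. The starting point enters our bounds through
\[
\Delta=f(\bar x^{(0)})-f^\star+\frac Ln\|\vx^{(0)}-\bar\vx^{(0)}\|^2 .
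\]
The last term vanishes when all nodes start from the same model, as the proofs in \cite{decentlam} assume.

\section{Convergence Analysis of DecentLaM}\label{sec:conv}

\subsection{Non-convex scenario}

\noindent\textbf{Assumption A.4} For all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\hat b^2$.

\begin{theorem}\label{thm:nc}
Let A.1--A.4 hold, and suppose that
\begin{equation}\label{eq:cond}
\gamma\le\frac{\min\{(1-\beta)^2,\,1-\rho\}}{4L},\qquad \beta\le\frac{1-\rho}{4}.
\end{equation}
Then for every $T\ge1$ (proof in Appendix~\ref{app:nc}),
\begin{equation}\label{eq:nc}
\frac1T\sum_{k=0}^{T-1}\EE\|\nabla f(\bar x^{(k)})\|^2\le
\underbrace{\frac{2(1-\beta)\Delta}{\gamma T}}_{\text{transient}}
+\underbrace{\frac{4\gamma L\sigma^2}{n(1-\beta)}+\frac{4\rho^2\gamma^2L^2\sigma^2}{1-\rho}}_{\text{stochastic bias}}
+\underbrace{\frac{16\rho^2\gamma^2L^2\hat b^2}{(1-\rho)^2}}_{\text{inconsistency bias}}.
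\end{equation}
\end{theorem}

\begin{remark}\label{rem:contains}
Theorem~\ref{thm:nc} contains \cite[Theorem~1]{decentlam}. The hypotheses of that theorem include
\[
\beta+\frac{16\beta^2}{(1-\beta)(1-\rho)^2}\le\frac{3+\rho}4,\qquad
\gamma L\le\frac{(1-\beta)^2}{5-\beta+2\beta^2},\qquad
\gamma L\le\frac{1-\rho}{20\sqrt\rho}.
\]
The first gives $16\beta^2\le(1-\rho)^2$. The second gives $\gamma L\le(1-\beta)^2/4$ and $\gamma L\le1/5$. With the third,
\[
\gamma L=\rho\gamma L+(1-\rho)\gamma L\le\big(\tfrac1{20}+\tfrac15\big)(1-\rho)=\tfrac14(1-\rho).
\]
Hence \eqref{eq:cond} holds. The proof in \cite{decentlam} ends with the same four terms as \eqref{eq:nc}, with coefficients $4,6,64\rho,384\rho$ in place of $2,4,4\rho^2,16\rho^2$.
\end{remark}

Substituting a learning rate into \eqref{eq:nc} gives the linear speedup.

\begin{corollary}
In Theorem~\ref{thm:nc}, take $\gamma=(1-\beta)\sqrt{n/T}$ with $T$ large enough for \eqref{eq:cond}. Then the bound is $O\big(1/\sqrt{nT}+n/((1-\rho)^2T)\big)$.
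\end{corollary}

\subsection{Strongly-convex scenario}

\noindent\textbf{Assumption A.5} Every $f_i$ is $\mu$-strongly convex.

\smallskip\noindent
Let $x^\star$ minimize $f$, and put $\kappa=L/\mu$ and $b^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

\begin{theorem}\label{thm:sc}
Let A.1--A.3 and A.5 hold, and suppose that $\gamma\le\frac{1-\rho}{30L\sqrt\kappa}$ and $\beta\le\frac{1-\rho}4$. Then for every $k\ge0$ (proof in Appendix~\ref{app:sc}),
\begin{equation}\label{eq:sc}
\EE f(\bar x^{(k)})-f^\star\le2(1-\beta)\Delta\big(1-\tfrac34\gamma\mu\big)^k+\frac{8N}{3\mu},
\end{equation}
where
\[
N=\frac{2\gamma L\sigma^2}{n(1-\beta)}+\frac{6\gamma^2L^2\sigma^2}{1-\rho}+\frac{48\gamma^2L^2b^2}{(1-\rho)^2}.
\]
In particular, with $\theta=\frac{\gamma L\mu}{2(1-\beta)(L+\mu)}$, $h_k=(1-\theta)^{-k}$ and $H_T=\sum_{k=0}^Th_k$,
\begin{equation}\label{eq:sc-avg}
\frac1{H_T}\sum_{k=0}^Th_k\big(\EE f(\bar x^{(k)})-f^\star\big)\le\frac{24(1-\beta)\Delta}{\gamma\mu}(1-\theta)^T+\frac{8N}{3\mu}.
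\end{equation}
\end{theorem}

\begin{remark}
Bound \eqref{eq:sc-avg} is \cite[Theorem~2]{decentlam}, with the same weights. The main text of \cite{decentlam} omits the factors of $L$ and $\mu$ in $\theta$, and a factor $1/L$ in one learning-rate bound. We compare with the complete form in its appendix. That form requires $\gamma L\le(1-\rho)/\sqrt{1728(\kappa+1)}$ and the momentum condition of Remark~\ref{rem:contains}, which together imply our hypotheses. Choosing $\gamma$ so that $\theta=\ln(nT^2)/T$ gives the rate $\tilde O(1/(nT))$ for large $T$.
\end{remark}

\subsection{Large-momentum scenario}

The momentum conditions above, and those of \cite{decentlam}, force $\beta\le1/4$. In this range the factor $(1-\beta)^{-2}$ that DecentLaM is meant to remove is at most $16/9$. The next result covers values such as $\beta=0.9$, where the factor matters.

\begin{theorem}\label{thm:large}
Let A.1--A.4 hold, and let all nodes start from the same model. Take any $\beta\in[0,1)$ and any $\gamma\le\min\{(1-\beta)^2,1-\rho\}/(4L)$. Then for $T\ge(1-\beta)^{-2}$ (proof in Appendix~\ref{app:large}),
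\[
\frac1T\sum_{k=0}^{T-1}\EE\|\nabla f(\bar x^{(k)})\|^2\le
\frac{2(1-\beta)\Delta}{\gamma T}+\frac{4\gamma L\sigma^2}{n(1-\beta)}
+\frac{12\gamma^2L^2\sigma^2}{(1-\beta)(1-\rho)}+\frac{192\gamma^2L^2\hat b^2}{(1-\rho)^2}.
\]
\end{theorem}

Compared with \eqref{eq:nc}, the higher-order noise term gains a factor $1/(1-\beta)$. The inconsistency bias still does not involve $\beta$.

\subsection{Comparison with the existing analysis}

Table~\ref{tab} lists what is removed from the proofs of Theorems~\ref{thm:nc} and~\ref{thm:sc}. Two observations account for the savings. For the average, the algorithm prescribes the new step minus $\beta$ times the old step, and two smoothness inequalities based at the same point produce exactly this combination. For the consensus error, the condition on $\beta$ makes the momentum term smaller than the spectral gap, so the triangle inequality absorbs it.

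\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Yuan et al.~\cite{decentlam} & This paper\\
\midrule
Lemmas for the non-convex theorem & 7 & 2\\
Further lemmas for strong convexity & 2 & 0\\
Change of variables by $W^{-1/2}$ & yes & no\\
Auxiliary sequence of iterates & yes & no\\
Consensus recursion for the momentum & yes & no\\
Iterates in the Lyapunov function & all past iterates & the last two\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two analyses.}\label{tab}
\end{table}

\section{Conclusion}

Both convergence theorems for DecentLaM follow from one descent inequality and one consensus inequality, and neither needs a positive-definite weight matrix. The restriction on momentum enters the non-convex proof only through the consensus error, and a finer estimate of that error removes it.

{\small
\begin{thebibliography}{99}\itemsep=0pt

\bibitem{alghunaim} S.~A. Alghunaim and K.~Yuan. A unified and refined convergence analysis for non-convex decentralized learning. \emph{IEEE Transactions on Signal Processing}, 2022.

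\bibitem{defazio} A.~Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. Preprint, 2020.

\bibitem{gadat} S.~Gadat, F.~Panloup, and S.~Saadane. Stochastic heavy ball. \emph{Electronic Journal of Statistics}, 12:461--529, 2018.

\bibitem{dpa} D.~Ghaderyan and S.~Werner. DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871, 2026.

\bibitem{ghadimi} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.

\bibitem{hu} Y.~Hu, X.~Chen, W.~Liu, and X.~Mao. A bias-correction decentralized stochastic gradient algorithm with momentum acceleration. arXiv:2501.19082, 2025.

\bibitem{huang} K.~Huang, S.~Pu, and A.~Nedi\'c. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.

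\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020.

\bibitem{lian} X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In \emph{NeurIPS}, 2017.

\bibitem{lin} T.~Lin, S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. In \emph{ICML}, 2021.

\bibitem{liu} Y.~Liu, Y.~Gao, and W.~Yin. An improved analysis of stochastic gradient descent with momentum. In \emph{NeurIPS}, 2020.

\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 2017.

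\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 1964.

\bibitem{sun} T.~Sun, P.~Yin, D.~Li, C.~Huang, L.~Guan, and H.~Jiang. Non-ergodic convergence analysis of heavy-ball algorithms. arXiv:1811.01777, 2018.

\bibitem{yu} H.~Yu, R.~Jin, and S.~Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In \emph{ICML}, 2019.

\bibitem{decentlam} K.~Yuan, Y.~Chen, X.~Huang, Y.~Zhang, P.~Pan, Y.~Xu, and W.~Yin. DecentLaM: Decentralized momentum SGD for large-batch deep training. In \emph{ICCV}, pages 3029--3039, 2021. Numbering follows arXiv:2104.11981.

\end{thebibliography}}

\appendix

\section{Preliminary}\label{app:pre}

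\noindent\textbf{Notation.}
Let $\tau=1-\rho$ and $\tW=W-\frac1n\one\one^T$. The average step and the deviation from the average are $v^{(k)}=\bar x^{(k)}-\bar x^{(k-1)}$ and $\ve^{(k)}=\vx^{(k)}-\bar\vx^{(k)}$. Put
\begin{align*}
\delta_k&=\EE f(\bar x^{(k)})-f^\star, & U_k&=\EE\|v^{(k)}\|^2,\\
C_k&=\tfrac1n\EE\|\ve^{(k)}\|^2, & B_k&=\tfrac1n\textstyle\sum_i\EE\|\nabla f_i(\bar x^{(k)})-\nabla f(\bar x^{(k)})\|^2 .
\end{align*}
These are finite by A.1 and A.2. Note that $U_0=0$, $\delta_{-1}=\delta_0$ and $C_{-1}=C_0$. We write $\bar U$ and $\bar C$ for the means of $U_k$ and $C_k$ over $0\le k<T$.

\medskip\noindent\textbf{Average and deviation.}
Averaging \eqref{eq:alg} over the nodes, and subtracting the average from \eqref{eq:alg}, gives
\begin{align}
v^{(k+1)}-\beta v^{(k)}&=-\frac\gamma n\sum_{i=1}^n\nabla F(x_i^{(k)};\xi_i^{(k)}),\label{eq:avg}\\
\ve^{(k+1)}&=(\tW+\beta I)\ve^{(k)}-\beta\ve^{(k-1)}-\gamma\tW\nabla F(\vx^{(k)};\xi^{(k)}).\label{eq:dev}
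\end{align}

\noindent\textbf{Smoothness.}
By A.1, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. Taking $y=x-\nabla f(x)/L$ gives $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$.

\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Descent Lemma}

\begin{lemma}[\sc Descent Lemma]\label{lem:descent}
Let A.1--A.3 hold and $\gamma L\le(1-\beta)^2/4$. Define
\[
V_k=\delta_k-\beta\delta_{k-1}+cU_k,\qquad c=\frac{3L}{2(1-\beta)}.
\]
Then $V_k\ge(1-\beta)^2\delta_k\ge0$ for all $k\ge0$, and
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\frac\gamma2\EE\|\nabla f(\bar x^{(k)})\|^2-\frac L2U_k+\frac{\gamma L^2}2C_k+\frac{2\gamma^2L\sigma^2}{n(1-\beta)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=\nabla f(\bar x^{(k)})$ and $\bar g=\frac1n\sum_i\nabla f_i(x_i^{(k)})$. Apply smoothness at $\bar x^{(k)}$, once forward and once backward in time:
\begin{align}
\delta_{k+1}-\delta_k&\le\EE\langle g,v^{(k+1)}\rangle+\tfrac L2U_{k+1},\label{eq:fwd}\\
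\delta_{k-1}-\delta_k&\le-\EE\langle g,v^{(k)}\rangle+\tfrac L2U_k.\label{eq:bwd}
\end{align}
Given the past, the right side of \eqref{eq:avg} has mean $-\gamma\bar g$ and variance at most $\gamma^2\sigma^2/n$. Adding $\beta$ times \eqref{eq:bwd} to \eqref{eq:fwd} therefore cancels the momentum in the inner products:
\[
V_{k+1}-V_k\le-\gamma\EE\langle g,\bar g\rangle+\big(c+\tfrac L2\big)U_{k+1}-\big(c-\tfrac{\beta L}2\big)U_k .
\]
By \eqref{eq:avg} and the convexity of $\|\cdot\|^2$,
\[
U_{k+1}\le\EE\|\beta v^{(k)}-\gamma\bar g\|^2+\frac{\gamma^2\sigma^2}n
\le\beta U_k+\frac{\gamma^2}{1-\beta}\EE\|\bar g\|^2+\frac{\gamma^2\sigma^2}n .
\]
Substitute this into the previous display. The coefficient of $U_k$ becomes $\beta L-(1-\beta)c\le-L/2$. Since $c+\frac L2\le\frac{2L}{1-\beta}$, the noise term is at most the one in \eqref{eq:descent}, and the coefficient of $\EE\|\bar g\|^2$ is at most $\frac{2\gamma^2L}{(1-\beta)^2}\le\frac\gamma2$. Now \eqref{eq:descent} follows from
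\[
\|\bar g\|^2-2\langle g,\bar g\rangle=\|\bar g-g\|^2-\|g\|^2\le\tfrac{L^2}n\|\ve^{(k)}\|^2-\|g\|^2 .
\]
For the lower bound, apply Young's inequality in \eqref{eq:bwd}:
\[
\delta_{k-1}\le\delta_k+\tfrac{1-\beta}{2L}\EE\|g\|^2+cU_k\le(2-\beta)\delta_k+cU_k .
\]
Hence $V_k\ge(1-\beta(2-\beta))\delta_k=(1-\beta)^2\delta_k$.
\end{proof}

\subsection{Consensus Lemma}

\begin{lemma}[\sc Consensus Lemma]\label{lem:consensus}
Let A.1--A.3 hold, $\gamma L\le\tau/4$ and $\beta\le\tau/4$. Then for all $k\ge0$,
\begin{equation}\label{eq:consensus}
C_{k+1}\le\Big(1-\frac\tau2\Big)C_k+\frac\tau4C_{k-1}+\rho^2\gamma^2\Big(\frac{4B_k}\tau+\sigma^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\vu=\tW\nabla f(\bar\vx^{(k)})$. Since $\tW\one=0$ and $\|\tW\|_2=\rho$, we have $\EE\|\vu\|^2\le n\rho^2B_k$. By A.1, $\|\tW\nabla f(\vx^{(k)})-\vu\|\le L\|\ve^{(k)}\|$. So by \eqref{eq:dev}, the mean of $\ve^{(k+1)}$ given the past has norm at most
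\[
(\rho+\beta+\gamma L)\|\ve^{(k)}\|+\beta\|\ve^{(k-1)}\|+\gamma\|\vu\|
\le\Big(1-\frac\tau2\Big)\|\ve^{(k)}\|+\frac\tau4\|\ve^{(k-1)}\|+\frac\tau4\cdot\frac{4\gamma\|\vu\|}\tau .
\]
The three weights on the right sum to one. Square and apply Jensen's inequality, add the conditional variance, which is at most $n\rho^2\gamma^2\sigma^2$, and take expectations.
\end{proof}

\section{Convergence Analysis for Non-convex Scenario}\label{app:nc}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Sum \eqref{eq:descent} over $0\le k<T$. Since $V_0=(1-\beta)\delta_0$ and $V_T\ge0$,
\begin{equation}\label{eq:sum}
\frac1T\sum_{k=0}^{T-1}\EE\|\nabla f(\bar x^{(k)})\|^2\le
\frac{2(1-\beta)\delta_0}{\gamma T}+\frac{4\gamma L\sigma^2}{n(1-\beta)}+L^2\bar C-\frac L\gamma\bar U .
\end{equation}
Sum \eqref{eq:consensus} over the same range. Since $B_k\le\hat b^2$, $\sum_kC_{k+1}\ge T\bar C-C_0$ and $\sum_kC_{k-1}\le T\bar C+C_0$,
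\[
\bar C\le\frac{5C_0}{\tau T}+\frac{4\rho^2\gamma^2\sigma^2}\tau+\frac{16\rho^2\gamma^2\hat b^2}{\tau^2}.
\]
Insert this into \eqref{eq:sum} and drop the term in $\bar U$. As $\frac{5L}\tau\le\frac5{4\gamma}\le\frac{2(1-\beta)}\gamma$ and $\Delta=\delta_0+LC_0$, we obtain \eqref{eq:nc}.
\end{proof}

\section{Convergence Analysis for Strongly-convex Scenario}\label{app:sc}

We use two textbook consequences of A.1 and A.5 \cite[Theorems~2.1.5 and~2.1.10]{nesterov}:
\begin{align}
\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2&\le2L\big(f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle\big),\label{eq:coco}\\
\|\nabla f(x)\|^2&\ge2\mu\big(f(x)-f^\star\big).\label{eq:pl}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Since $\gamma L\le\tau/30$ and $\beta\le\tau/4\le1/4$, both lemmas apply and $\delta_k\le2V_k$. Also $V_k\le\delta_k+cU_k$ and $\gamma\mu c\le L/2$. So \eqref{eq:descent} and \eqref{eq:pl} give
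\begin{equation}\label{eq:V}
V_{k+1}\le(1-\gamma\mu)V_k+\frac{\gamma L^2}2C_k+\frac{2\gamma^2L\sigma^2}{n(1-\beta)}.
\end{equation}
Averaging \eqref{eq:coco} over $i$ shows that
\[
B_k\le\tfrac1n\textstyle\sum_i\EE\|\nabla f_i(\bar x^{(k)})\|^2\le2b^2+4L\delta_k\le2b^2+8LV_k .
\]
Put $Z_k=C_k+\frac\tau3C_{k-1}$. Because $\frac\tau4\le(1-\frac\tau6)\frac\tau3$, inequality \eqref{eq:consensus} yields
\begin{equation}\label{eq:Z}
Z_{k+1}\le\Big(1-\frac\tau6\Big)Z_k+\frac{32\gamma^2L}\tau V_k+\frac{8\gamma^2b^2}\tau+\gamma^2\sigma^2 .
\end{equation}
Let $\cL_k=V_k+\frac{6\gamma L^2}\tau Z_k$. Combining \eqref{eq:V}, \eqref{eq:Z} and $C_k\le Z_k$,
\[
\cL_{k+1}\le\Big(1-\gamma\mu+\frac{192\gamma^3L^3}{\tau^2}\Big)V_k+\Big(1-\frac\tau{12}\Big)\frac{6\gamma L^2}\tau Z_k+\gamma N
\le\big(1-\tfrac34\gamma\mu\big)\cL_k+\gamma N .
\]
The last step uses $192\gamma^3L^3/\tau^2\le\frac{192}{900}\gamma\mu\le\frac14\gamma\mu$ and $\gamma\mu\le\tau/12$. Iterating proves \eqref{eq:sc}, since $\delta_k\le2\cL_k$ and $\cL_0\le(1-\beta)\delta_0+\frac8{30}LC_0\le(1-\beta)\Delta$.

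Finally, $\theta\le\frac23\gamma\mu$, so $\sum_{k\ge0}h_k(1-\frac34\gamma\mu)^k\le(\frac34\gamma\mu-\theta)^{-1}\le\frac{12}{\gamma\mu}$. Together with $H_T\ge(1-\theta)^{-T}$, this turns \eqref{eq:sc} into \eqref{eq:sc-avg}.
\end{proof}

\section{Convergence Analysis for Large-momentum Scenario}\label{app:large}

This appendix is used only for Theorem~\ref{thm:large}. Inequality \eqref{eq:sum} rests on Lemma~\ref{lem:descent} alone, so it holds for every $\beta$, and we only need a new bound on $\bar C$.

Write $\alpha=1-\beta$. For a sequence $\vu$ of random $n\times d$ matrices that vanishes at negative times, set
\[
\|\vu\|_T^2=\frac1{nT}\sum_{k\ge0}\EE\|\vu^{(k)}\|^2,\qquad(\cD\vu)^{(k)}=\vu^{(k)}-\vu^{(k-1)} .
\]
Let $\cH\vu$ be the solution $\vy$ of $\vy^{(k+1)}=(\tW+\beta I)\vy^{(k)}-\beta\vy^{(k-1)}+\vu^{(k)}$ with $\vy^{(0)}=\vy^{(-1)}=0$.

\begin{lemma}[\sc Gains of the Consensus Recursion]\label{lem:gain}
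Let A.3 hold and $\|\vu\|_T<\infty$. Then
\[
\text{\rm(a)}\ \ \|\cH\vu\|_T\le\frac1\tau\Big(\|\vu\|_T+\frac2\alpha\|\cD\vu\|_T\Big),
\qquad
\text{\rm(b)}\ \ \|\cH\vu\|_T\le\frac{2\|\vu\|_T}{\min\{\tau,\alpha^2\}} .
\]
If $\vu$ is a martingale difference sequence, then also {\rm(c)} $\|\cH\vu\|_T\le\|\vu\|_T/\sqrt{\alpha\tau}$.
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of $\tW$, each coordinate obeys $y_{k+1}=\phi y_k-\beta y_{k-1}+u_k$ with $|\phi|\le\rho+\beta<1+\beta$. Both roots of $z^2-\phi z+\beta$ thus lie in the open unit disc, and the Fourier transforms satisfy $\hat y=\hat u/p$, where $p(\omega)=e^{i\omega}-\phi+\beta e^{-i\omega}$. We have
\[
|\operatorname{Re}p|\ge(1+\beta)\cos^2\omega-\rho-\beta\ge\tau-2\sin^2\omega,
\qquad|\operatorname{Im}p|=\alpha|\sin\omega| .
\]
Since $|\sin\omega|\le|1-e^{-i\omega}|$, these give $\tau\le|p|+2\sin^2\omega\le|p|\big(1+\frac2\alpha|1-e^{-i\omega}|\big)$. Considering the cases $\sin^2\omega\le\tau/4$ and $\sin^2\omega>\tau/4$, they also give $2|p|\ge\min\{\tau,\alpha\sqrt\tau\}\ge\min\{\tau,\alpha^2\}$. Parseval's identity and the triangle inequality now prove (a) and (b).

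For (c), let $q$ be the impulse response: $q_0=0$, $q_1=1$ and $q_{k+1}=\phi q_k-\beta q_{k-1}$ for $k\ge1$. Put $r_j=\sum_kq_kq_{k+j}$. Martingale differences are orthogonal, so $\sum_k\EE y_k^2=r_0\sum_k\EE u_k^2$. We find $r_0$ by the classical Yule--Walker computation. Multiplying the recursion by $q_k$ and summing gives $(1+\beta)r_1=\phi r_0$. Squaring it and summing gives $r_0-1=(\phi^2+\beta^2)r_0-2\beta\phi r_1$. Therefore
\[
r_0=\frac{1+\beta}{\alpha\,(1+\beta-|\phi|)(1+\beta+|\phi|)}\le\frac1{\alpha\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For $0\le k<T$, split the input in \eqref{eq:dev} into
\begin{gather*}
\vu_1^{(k)}=\tW\nabla f(\bar\vx^{(k)}),\qquad
\vu_2^{(k)}=\tW\big(\nabla f(\vx^{(k)})-\nabla f(\bar\vx^{(k)})\big),\\
\vu_3^{(k)}=\tW\big(\nabla F(\vx^{(k)};\xi^{(k)})-\nabla f(\vx^{(k)})\big),
\end{gather*}
and set all three to zero at other times. Since $\ve^{(0)}=\ve^{(-1)}=0$, the sequence $\ve$ agrees with $-\gamma\cH(\vu_1+\vu_2+\vu_3)$ up to time $T$. Assumptions A.4, A.1 and A.2 give
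\[
\|\vu_1\|_T\le\hat b,\qquad\|\vu_2\|_T\le L\sqrt{\bar C},\qquad\|\vu_3\|_T\le\sigma .
\]
Moreover $\|\cD\vu_1\|_T^2\le L^2\bar U+2\hat b^2/T$, where the last term accounts for the jumps at $k=0$ and $k=T$. As $T\ge\alpha^{-2}$, this gives $\|\cD\vu_1\|_T\le L\sqrt{\bar U}+\sqrt2\,\alpha\hat b$. Apply parts (a), (b), (c) of Lemma~\ref{lem:gain} to $\vu_1,\vu_2,\vu_3$ respectively, and use $\gamma L\le\frac14\min\{\tau,\alpha^2\}$:
\[
\sqrt{\bar C}\le\frac\gamma\tau\Big(4\hat b+\frac{2L}\alpha\sqrt{\bar U}\Big)+\frac12\sqrt{\bar C}+\frac{\gamma\sigma}{\sqrt{\alpha\tau}} .
\]
Rearranging and squaring,
\[
\bar C\le\frac{192\gamma^2\hat b^2}{\tau^2}+\frac{48\gamma^2L^2}{\alpha^2\tau^2}\bar U+\frac{12\gamma^2\sigma^2}{\alpha\tau}.
\]
Insert this into \eqref{eq:sum}. The total coefficient of $\bar U$ is negative because $\gamma^3L^3\le\alpha^2\tau^2/64$, and the theorem follows.
\end{proof}

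\end{document}
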